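\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{times}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Reproducible closed-form models for clustered binary data with unrestricted correlation are quadratic frailty models, unless P $=$ NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
ABSTRACT
\end{center}
We study models for clustered binary data that are closed under marginalization and accept every positive definite correlation matrix as their dependence parameter. A probability is said to have a closed form if it can be computed in time polynomial in the size of the input and the number of digits requested. Assuming P $\neq$ NP, we prove that every such model with closed-form joint success probabilities is a mixture of log--log models whose frailty is a quadratic function of Gaussian random effects. No link, random effect structure or smoothness is assumed. There are three consequences for this class. First, no model that actually depends on its correlation matrix has a closed-form likelihood. Second, if zero correlation means independence, closed-form joint success probabilities confine pairwise dependence below the Clayton copula with parameter two. For copula families this gives the sharp bound $1/2$ on Kendall's tau. Third, among random intercept models with logistic margins whose intercepts range from independent to identical, closed-form joint success probabilities force the log--log link and the exponential frailties of Zhang and Chan (2014).

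\section{Introduction}

Binary responses from the same subject, family or district are usually dependent. Their marginal means can be estimated without a joint distribution by the estimating equations of Liang and Zeger (1986), but the working correlation of that method need not belong to any distribution (Chaganty and Joe, 2004). Prediction, simulation and likelihood inference need a full model. Three properties are commonly asked of it. Dropping an observation should not change the model for the others. Each pair should have its own dependence parameter, with a range as generous as that of a Gaussian correlation matrix. Finally, the joint probabilities should have a closed form.

These properties appear in the list of desiderata for multivariate families in Joe (1997, Section 4.1), who notes that no known family meets the whole list. The multivariate probit model and Gaussian mixed models have the first two, but their probabilities are high-dimensional integrals. Archimedean copulas have closed forms and only exchangeable dependence; see Nikoloulopoulos (2013) for a comparison with the probit model. The constructions of Joe (1996) and Joe and Hu (1996) have a parameter for each pair. The former gives up closure under margins and the closed form, and the latter restricts the joint range of the parameters. Marginalized models (Heagerty, 1999) and bridge distributions (Wang and Louis, 2003) produce logistic margins without removing the integral from the joint probabilities.

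Frailty models come closest. Conaway (1990) combined a log--log link with a gamma frailty. Coull, Houseman and Betensky (2006) allowed correlated frailties, using the multivariate gamma law of Krishnamoorthy and Parthasarathy (1951) and Henderson and Shimakura (2003). Zhang and Chan (2014) observed that exponential frailties make the margins exactly logistic, with the same coefficients as in the conditional model. Bonetti, Ratti and Hofvind (2026) give a recent account of this literature. In the model of Zhang and Chan, the probability that a given set of responses all equal one is the reciprocal of a determinant. Two difficulties remain. The likelihood is an alternating sum of exponentially many such terms, which led those authors to estimating equations. Also, two responses with mean $1/2$ cannot have correlation above $1/3$. One would like to remove these difficulties by a better link, a better random effect, or a construction with no random effects at all.

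We determine how far this is possible. We consider all models that are closed under marginalization and indexed by all positive definite correlation matrices. We read ``closed form'' as ``computable to high precision in polynomial time'', and assume P $\neq$ NP. The main theorem says that closed-form joint success probabilities occur only in mixtures of log--log models with Gaussian quadratic frailties. It follows that the first difficulty is present in every model that depends on its correlation matrix. If zero correlation means independence, the second can be eased only up to an explicit sharp bound, which raises $1/3$ to $4/\sqrt7-1\approx0.512$. In this formulation, the three properties cannot hold together with a full range of dependence.

The closest hardness results we know concern particular integrands. Aaronson and Arkhipov (2013), Chakhmakhchyan and Cerf (2017) and Lund, Rahimi-Keshari and Ralph (2017) obtain hard probabilities by adding a specific non-Gaussian element to a Gaussian optical system. Here the model is arbitrary and may be a mixture, so a reduction cannot rely on a known integrand or on exact cancellation. We first show that the model has a latent Gaussian structure. This step is a version of the representation of rotatable random functionals by Kallenberg (1995). We prove it directly, using a decomposition of Gaussian polynomials of the kind found in De and Servedio (2014) and Herry, Malicet and Poly (2024). The new step shows that any non-zero cumulant of order three or more lets the model compute the norm of a tensor, and hence the clique number of a graph.

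Section 2 defines the class of models and gives their latent structure. The main theorem is in Subsection 3$\cdot$1. Its consequences for the likelihood, the range of dependence and marginalizable models are in Subsections 3$\cdot$2 to 3$\cdot$4. Section 4 treats ordinal data and copulas, Section 5 evaluates the bounds, and Section 6 concludes. All proofs are in the appendix.

\section{Reproducible models for correlated binary data}

\subsection{A motivation from the exponential frailty model}

We consider one cluster, with responses $Y_1,\ldots,Y_n$ and linear predictors $\eta_j=X_j^T\beta$. Let $W_1$ and $W_2$ be independent $N(0,R)$ vectors, where $R$ is a correlation matrix, and put $a_j=(W_{1j}^2+W_{2j}^2)/2$. Zhang and Chan (2014) take the responses to be conditionally independent, with
\begin{equation}\label{zc}
\pr(Y_j=1\mid a)=\exp(-a_je^{-\eta_j})\ .
\end{equation}
Then $\pr(Y_j=1)=e^{\eta_j}/(1+e^{\eta_j})$ and
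\begin{equation}\label{zcdet}
\pr(Y_1=\cdots=Y_n=1)=\det\{I+R\,\diag(e^{-\eta_1},\ldots,e^{-\eta_n})\}^{-1}\ .
\end{equation}
Every $R$ is allowed, a subcluster is governed by the corresponding submatrix, and \eqref{zcdet} is easy to evaluate. We now keep these three features and discard everything else.

\subsection{Reproducibility and flexible correlation}

Let $\mathcal X$ be a countable set of covariate values. A model with continuous covariates can be restricted to any countable set of values, so this is no real limitation. Let $\mathcal R_n$ be the set of positive definite $n\times n$ correlation matrices.

A \emph{reproducible model} assigns a distribution on $\{0,1\}^n$ to every $n\geq1$, every $\mathbf x=(x_1,\ldots,x_n)\in\mathcal X^n$ and every $R\in\mathcal R_n$, subject to one condition. Deleting $Y_j$ must give the distribution assigned to $\mathbf x$ without its $j$th entry and $R$ without its $j$th row and column. We write
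\[
F(\mathbf x,R)=\pr(Y_1=\cdots=Y_n=1),\qquad F_x(R)=F\{(x,\ldots,x),R\}\ .
\]
The joint success probabilities $F$ determine the model by inclusion and exclusion. When $n=2$ we identify $R$ with its off-diagonal entry $r$.

The matrix $R$ is only an index, and need not be the correlation matrix of anything. Suppose that a family closed under marginalization has pair parameters $\theta_{jl}$, and that for some fixed function $\psi$ the choice $\theta_{jl}=\psi(R_{jl})$ is always admissible. Then the family contains a reproducible model. Taking $\psi(r)=\epsilon r$ or $\psi(r)=r^2$ covers families that allow only weak or only non-negative correlations.

\subsection{Closed forms}

Let $\Psi$ be a real function on $\bigcup_n\mathcal R_n$. To \emph{evaluate} $\Psi$ is to return, given a rational matrix $R$ and an integer $L$, a rational number within $2^{-L}$ of $\Psi(R)$. We call $\Psi$ \emph{tractable} if this can be done in time polynomial in $L$ and the bit length of $R$. This is our meaning of a closed form. It includes \eqref{zcdet}, but no particular kind of formula is required.

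We call $\Psi$ \emph{NP-hard} if the clique number of a graph can be found in polynomial time using an oracle that evaluates $\Psi$, with $L$ polynomially bounded. Unless P $=$ NP, an NP-hard function is not tractable.

\subsection{Latent random effects}

Let $\mathcal I$ be a countable index set in which each $i$ has a \emph{weight} $w(i)\in\{1,2,\ldots\}$, every weight occurring infinitely often. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\mathcal I}$. Given $R$, attach to observation $j$ a random effect $b_j=(b_{ji})_{i\in\mathcal I}$. The effects are jointly Gaussian with mean zero and
\begin{equation}\label{effects}
\mathrm{cov}(b_{ji},b_{li'})=\delta_{ii'}R_{jl}^{\,w(i)}\ .
\end{equation}
Each $b_j$ has law $\gamma$. Let $\mathcal L$ be the set of families $f=(f_x)_{x\in\mathcal X}$ with $f_x\in L^2(\gamma)$ and $0\leq f_x\leq1$.

\begin{theorem}\label{rep}
For every reproducible model there is a random element $f$ of $\mathcal L$, independent of the $b_j$ and with a law not depending on $(n,\mathbf x,R)$, such that
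\begin{equation}\label{mixed}
F(\mathbf x,R)=\E\prod_{j=1}^n f_{x_j}(b_j)\ .
\end{equation}
Equivalently, the responses can be taken conditionally independent, with $\pr(Y_j=1\mid f,b)=f_{x_j}(b_j)$.
\end{theorem}

Thus every reproducible model is a mixed model. The randomness of $f$ is a cluster-level effect, such as the random scale in a multivariate $t$ model.

\section{Characterization}

\subsection{Joint success probabilities}

For $e\in\ell^2(\mathcal I)$, let $\langle e,b\rangle=\sum_ie_ib_i$, which is defined for $\gamma$-almost every $b$. A \emph{quadratic frailty} is a function
\begin{equation}\label{quad}
q(b)=\alpha+\frac12\sum_{k}\lambda_k\left(\langle e_k,b\rangle-\mu_k\right)^2,\qquad 0\leq\alpha\leq\infty,\quad\lambda_k>0,\quad\sum_k\lambda_k(1+\mu_k^2)<\infty\ ,
\end{equation}
where the vectors $e_k$ are orthonormal. The sum may be empty, finite or infinite.

\begin{theorem}\label{main}
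Take a reproducible model, any representation \eqref{mixed} of it, and a value $x\in\mathcal X$.

\noindent (a) Either $F_x$ is NP-hard, or with probability one $f_x=\exp(-q)$ for a quadratic frailty $q$.

\noindent (b) Conversely, $F_x$ is tractable if $f_x=\exp(-q)$, where $q$ is a fixed non-negative quadratic polynomial in finitely many coordinates, with rational coefficients.
\end{theorem}

In part (a) the parameters of $q$ may be random at the cluster level. Part (b) is an elementary Gaussian integral. It cannot extend to all mixtures of quadratic frailties, since their parameters need not even be computable.

\subsection{The likelihood}

Theorem \ref{main} applies to failures as well as successes, and the two conclusions are incompatible unless $f_x$ is constant.

\begin{theorem}\label{lik}
Take a reproducible model and a value $x$, and give every observation this covariate value. Suppose that, for some $n$, the distribution of $(Y_1,\ldots,Y_n)$ is not the same for all $R\in\mathcal R_n$. Then at least one of
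\[
R\mapsto\pr(Y_1=\cdots=Y_n=1),\qquad R\mapsto\pr(Y_1=\cdots=Y_n=0)\ ,
\]
regarded as functions on $\bigcup_n\mathcal R_n$, is NP-hard.
\end{theorem}

This covers probit, $t$-link, logistic-normal and gamma frailty models with unrestricted correlation, and any reproducible model that may be proposed later. In model \eqref{zc} the first function is tractable at rational $\eta$, so the second is NP-hard.

\subsection{The range of dependence}

\begin{theorem}\label{range}
Assume P $\neq$ NP. Take a reproducible model and values $x,x'$, possibly equal, with marginal success probabilities $p,p'\in(0,1)$. Suppose that $F_x$ and $F_{x'}$ are tractable. Suppose also that two observations with the same value, $x$ or $x'$, are independent when $r=0$. Then for every $r\in(-1,1)$,
\begin{equation}\label{clayton}
F\{(x,x'),r\}\leq\left(p^{-2}+p'^{-2}-1\right)^{-1/2}\ .
\end{equation}
\end{theorem}

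The right side is the Clayton (1978) copula with parameter two. To see that the bound is sharp, let $W\sim N(0,R)$ and set $\pr(Y_j=1\mid W)=\exp\{-(p_j^{-2}-1)W_j^2/2\}$. This is the gamma frailty model with one degree of freedom. Its margins are the $p_j$, which may follow a logistic regression, and
\begin{equation}\label{best}
\pr(Y_1=\cdots=Y_n=1)=\det\{I+R\,\diag(p_1^{-2}-1,\ldots,p_n^{-2}-1)\}^{-1/2}\ .
\end{equation}
For $n=2$ this equals $\{p^{-2}p'^{-2}-r^2(p^{-2}-1)(p'^{-2}-1)\}^{-1/2}$. It gives independence at $r=0$ and tends to the right side of \eqref{clayton} as $r\to1$. So a single model approaches the bound at all margins simultaneously.

\subsection{Marginalizable random intercept models}

Suppose now that the responses are conditionally independent with $\pr(Y_j=1\mid u)=G(\eta_j+u_j)$, under the following conditions.

\medskip
\noindent C.1 The inverse link $G$ is a continuous and strictly increasing distribution function on $\mathbb R$.\\
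C.2 A law for the real vector $(u_1,\ldots,u_n)$ is given for each $R\in\mathcal R_n$. These laws do not involve the $\eta_j$ and are consistent under deletion of an observation.\\
C.3 The variable $u_1$ is not constant. The variables $u_1$ and $u_2$ are independent when $r=0$, and $u_1-u_2\to0$ in probability as $r\to1$.\\
C.4 The margins are logistic: $\E\,G(\eta+u_1)=e^\eta/(1+e^\eta)$ for all $\eta$.
\medskip

An attenuation factor in C.4, as in the bridge model, can be absorbed by rescaling $G$ and the $u_j$.

\begin{theorem}\label{unique}
Assume P $\neq$ NP and C.1--C.4. Suppose that $F_\eta$ is tractable for every rational $\eta$. Then $G(t)=\exp(-ce^{-t})$ for some $c>0$, so that \eqref{zc} holds with $a_j=ce^{-u_j}$. The $a_j$ are standard exponential, and they have the joint law of $|\xi_j|^2/2$ for bivariate vectors $\xi_j$ of the following form. There are cluster-level random positive semidefinite $2\times2$ matrices $\Gamma_1,\Gamma_2,\ldots$ with sum $I$, given which the $\xi_j$ are jointly Gaussian with mean zero and
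\[
\mathrm{cov}(\xi_j,\xi_l)=\sum_{k\geq1}R_{jl}^{\,k}\,\Gamma_k\ .
\]
\end{theorem}

The model of Zhang and Chan is the case $\Gamma_1=I$. Its link, its frailty distribution and its construction from exactly two Gaussian squares are therefore all forced. Only the way in which the Gaussian variables are correlated remains free.

\subsection{Discussion of the assumptions and further remarks}

Each requirement in Theorem \ref{lik} matters. A sequence of logistic regressions of each response on its predecessors has a free parameter for every pair and an explicit likelihood, but is not closed under marginalization. The second-order Bahadur expansion is closed under marginalization and explicit, but its admissible correlations shrink as $n$ grows. Exchangeable models such as the beta-binomial do not accept general correlation matrices. In Theorem \ref{range}, independence at $r=0$ excludes models such as $Y_1=\cdots=Y_n$, which ignores $R$.

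The hardness is a worst-case statement about high precision in clusters of growing size. It does not preclude Monte Carlo approximation to moderate accuracy, as in Genz (1992), or exact computation in small clusters. It does not come from nearly singular matrices, since the proof uses only matrices close to the identity.

\section{Generalization to ordinal data and copulas}

A marginal model for ordinal responses is completed by a copula $C_R$ through
\[
\pr(Y_1\leq y_1,\ldots,Y_n\leq y_n)=C_R\{\pr(Y_1\leq y_1),\ldots,\pr(Y_n\leq y_n)\}\ ,
\]
where the margins may, for example, have proportional odds. We call a family $\{C_R:R\in\mathcal R_n,\ n\geq1\}$ \emph{closed under margins} if setting the $j$th argument to one gives the copula indexed by $R$ without row and column $j$. If $U\sim C_R$, the indicators $1(U_j\leq u_j)$ then form a reproducible model, with the thresholds $u_j$ as covariate values.

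\begin{theorem}\label{cop}
Assume P $\neq$ NP. Let $\{C_R\}$ be closed under margins, and suppose that $R\mapsto C_R(u,\ldots,u)$ is tractable for every rational $u\in(0,1)$.

\noindent (a) If the bivariate member $C_0$ is the independence copula, then
\[
C_r(u,v)\leq(u^{-2}+v^{-2}-1)^{-1/2}\qquad\text{for all } r\in(-1,1) \text{ and } u,v\in(0,1)\ .
\]
Consequently every $C_r$ has Kendall's tau at most $1/2$ and has no upper tail dependence. The constant $1/2$ cannot be lowered.

\noindent (b) If $R\mapsto\pr(U_1>u,\ldots,U_n>u)$ is also tractable for every rational $u\in(0,1)$, then $C_R$ does not depend on $R\in\mathcal R_n$. In particular this conclusion holds if every $C_R$ is radially symmetric.
\end{theorem}

A family with a closed-form distribution function, closed under margins and indexed by all correlation matrices, therefore cannot run from independence at $r=0$ to perfect dependence. Under the conditions of part (a), its only possible bivariate extreme value margin is independence, because all others have upper tail dependence. The theorem concerns distribution functions, which are what discrete data require. It says nothing against closed-form densities, such as that of the Gaussian copula.

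\section{Numerical illustration}

Table 1 gives the suprema of the correlation and the odds ratio of two responses with a common mean $p$. In model \eqref{zc} the joint success probability has supremum $p/(2-p)$, which gives correlation $(1-p)/(2-p)$ and odds ratio $2/p$. Over all models covered by Theorem \ref{range} the supremum is $p/(2-p^2)^{1/2}$.

At $p=1/2$, replacing \eqref{zcdet} by \eqref{best} raises the limiting odds ratio from $4$ to $9.59$, and no further gain is possible in this class. The price is that the coefficients of the marginal logistic regression no longer have the conditional interpretation they have in \eqref{zc}. In their analysis of the Madras schizophrenia study, Zhang and Chan (2014) report frailty correlations between $0.92$ and $0.96$, so their fitted models are near the edge of the available range.

\section{Concluding remarks}

The log--log link and Gaussian quadratic frailties entered the literature because they make an integral explicit. Unless P $=$ NP, they and their mixtures are the only way to obtain closed-form joint success probabilities in a model that is closed under marginalization and has unrestricted correlation. Within that class, and in the worst-case sense of Subsection 2$\cdot$3:
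\begin{enumerate}
\item no model that depends on its correlation matrix has a closed-form likelihood, which supports the use of estimating equations, composite likelihood or simulation in large clusters;
\item if zero correlation means independence, dependence stronger than \eqref{clayton} requires giving up closed-form joint success probabilities;
\item under C.1--C.4, such probabilities require exponential frailties with a log--log link.
\end{enumerate}
The proof uses correlation matrices of unbounded rank. It does not settle the corresponding question for narrower index sets, such as configurations of points in the plane.

\section*{Appendix}

We write $H_\nu$ for the product of monic Hermite polynomials with finitely supported multi-index $\nu$, and put $w(\nu)=\sum_i\nu_iw(i)$. For Wiener chaos, the diagram formula, Mehler's formula and the Cameron--Martin theorem, see Janson (1997). We also use the following published results.

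\medskip
\noindent R.1 (Rudin, 1959.) Suppose that $\phi:(-1,1)\to\mathbb R$, applied entrywise, preserves positive semidefiniteness for matrices of all sizes. Then $\phi(r)=\sum_{k\geq0}c_kr^k$ with all $c_k\geq0$.\\
R.2 (Peccati and Tudor, 2005; Nourdin and Peccati, 2012, Theorem 6.2.3.) Take a sequence of random vectors whose components lie in fixed Wiener chaoses and whose covariance matrices converge. If each component converges to a normal law, then the vectors converge to a multivariate normal law.\\
R.3 (Jankov and von Neumann; Kechris, 1995, Theorem 18.1.) A continuous map between Polish spaces has a universally measurable right inverse on its image.\\
R.4 (Gaussian isoperimetry; Sudakov and Tsirelson, 1974; Borell, 1975.) If $Z$ is standard normal in $\mathbb R^n$ and $\pr(Z\in A)\geq1/2$, then $\pr\{\mathrm{dist}(Z,A)>t\}\leq e^{-t^2/2}$.\\
R.5 (Motzkin and Straus, 1965.) For a graph with clique number $\omega$, the maximum of $\sum_{\text{edges }\{u,v\}}\pi_u\pi_v$ over probability vectors $\pi$ is $(1-1/\omega)/2$.

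\subsection*{A.1\quad Proof of Theorem \ref{rep}}

For a fixed $f\in\mathcal L$, let $F^f$ denote the model $\E\prod_jf_{x_j}(b_j)$.

\medskip
\noindent\emph{Step 1: continuity and symmetry are automatic.}
Assign to the observations vectors $z_1,\ldots,z_n$ in the open unit ball of a Euclidean space. The matrix with unit diagonal and off-diagonal entries $\langle z_j,z_l\rangle$ is positive definite. Every $R\in\mathcal R_n$ arises in this way, from the columns of $(R-\epsilon I)^{1/2}$, and these depend continuously on $R$ in a neighbourhood.

Fix $x$ and put $\phi(r)=F\{(x,x),r\}$. Consider a cluster containing $L$ observations with value $x$ and vector $z$, and $L$ others with value $x$ and vector $z'$. The averages of the two groups satisfy
\[
\E(\bar Y\bar Y')=\phi(\langle z,z'\rangle),\qquad\E(\bar Y^2)=\phi(|z|^2)+O(1/L)\ .
\]
Using several groups and letting $L\to\infty$ shows that $\phi$ satisfies the hypothesis of R.1. Its coefficients have $\sum_kc_k\leq1$, because $\phi\leq1$. If $|z|,|z'|\leq\rho<1$, it follows that
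\[
\lim_{L\to\infty}\E(\bar Y-\bar Y')^2=\sum_kc_k|z^{\otimes k}-z'^{\otimes k}|^2\leq C_\rho^2|z-z'|^2,\qquad C_\rho=\max_kk\rho^{k-1}\ .
\]
Insert the two groups at any two positions in a list of $n-1$ other observations. Multiply $\bar Y-\bar Y'$ by the product of those $n-1$ responses and take expectations. We find that moving one observation to another position, and changing its vector from $z$ to $z'$, changes $F$ by at most $C_\rho|z-z'|$.

Hence every reproducible model is invariant under reordering the observations, and the set $\mathcal M$ of all reproducible models is locally equicontinuous in $R$. It is also closed under pointwise limits. By the Arzel\`a--Ascoli theorem, $\mathcal M$ is compact and metrizable under pointwise convergence.

\medskip
\noindent\emph{Step 2: approximation by ordinary mixed models.}
Partition the unit sphere of $\mathbb R^N$ into finitely many Borel cells of diameter at most $1/N$, and choose a point $v$ in each. Form a cluster with one observation for each cell and each of the first $N$ elements of $\mathcal X$, giving it the vector $(1-1/N)v$. Draw the responses from the model. For $b\in\mathbb R^N$, let $\Phi^N_x(b)$ be the response belonging to $x$ and the cell of $b/|b|$. For the remaining $x$ put $\Phi_x^N=0$. We regard $\Phi^N$ as a random element of $\mathcal L$ that depends on $N$ coordinates of weight one.

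Fix $(\mathbf x,R)$ and restrict the $b_j$ to those $N$ coordinates. By the law of large numbers, the inner products of the directions $b_j/|b_j|$ converge in probability to the $R_{jl}$. In particular the directions lie in distinct cells with probability tending to one. Conditioning on them and using Step 1 gives $\E F^{\Phi^N}(\mathbf x,R)\to F(\mathbf x,R)$.

Let $\mathcal G\subset\mathcal M$ be the closure of the set of models $F^\Phi$, where $\Phi$ depends on finitely many coordinates of weight one. The laws of $F^{\Phi^N}$ on the compact set $\mathcal G$ have a weak limit point $\pi$, and $F=\int F'\,d\pi(F')$. The space $\mathcal L$ is Polish in the product of the $L^2$ topologies, and $f\mapsto F^f$ is continuous. By R.3, it is enough to show that each $F'\in\mathcal G$ equals $F^f$ for some fixed $f\in\mathcal L$.

\medskip
\noindent\emph{Step 3: identification of the limits.}
Let $F^{\Phi^N}\to F'$, where the $\Phi^N$ are now non-random. Write $\Phi_x^N=\sum_dI_d(\phi^N_{x,d})$ in Wiener chaos. The symmetric tensors are normed so that each $I_d$ is an isometry. Take limits along a fixed free ultrafilter, and let $\mathcal W_d$ be the Hilbert space of bounded sequences of symmetric $d$-tensors, modulo those whose norms tend to zero. Then $\phi_{x,d}=(\phi^N_{x,d})_N\in\mathcal W_d$, and the symmetrized product $\odot$ is a bounded bilinear map $\mathcal W_r\times\mathcal W_k\to\mathcal W_{r+k}$.

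Call $e\in\mathcal W_k$, $k\geq1$, \emph{primitive} if it is orthogonal to $\mathcal W_r\odot\mathcal W_{k-r}$ for all $0<r<k$. By induction on $d$, products of primitive elements span a dense subspace of $\mathcal W_d$. We can therefore choose countably many orthonormal primitive elements $e_i\in\mathcal W_{w(i)}$, indexed by a subset of $\mathcal I$, such that every $\phi_{x,d}$ lies in the closed span of the products $e^{\odot\nu}$ with $w(\nu)=d$. Put $Z_i^N=I_{w(i)}(e_i^N)$.

Primitivity of $e\in\mathcal W_k$ implies that, for $0<r<k$, the operator norm of $e^N$ as a map from $r$-tensors to $(k-r)$-tensors tends to zero. Hence a contraction of $r\geq1$ indices between $e_i^N$ and $e_{i'}^N$ tends to zero unless $r=w(i)=w(i')$. Further contractions with bounded tensors preserve this. In the diagram formula for a product of the $Z_i^N$, the only surviving diagrams are thus those in which each factor is untouched or is completely paired with one other factor. Each such pair contributes $\delta_{ii'}$ in the limit. These are the triangular relations that express monomials in Hermite polynomials, so induction on $|\nu|$ gives
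\begin{equation}\label{herm}
\left\|H_\nu(Z^N)-I_{w(\nu)}\{(e^N)^{\odot\nu}\}\right\|_2\to0\ .
\end{equation}
In particular $\E H_\nu(Z^N)\to0$ for $\nu\neq0$, so all moments of $Z^N$ converge to those of independent standard normal variables. By \eqref{herm}, the $e^{\odot\nu}$ are orthogonal with squared norms $\nu!$. Write
\[
\phi_{x,d}=\sum_{w(\nu)=d}c_{x,\nu}e^{\odot\nu},\qquad f_x=\sum_\nu c_{x,\nu}H_\nu\in L^2(\gamma)\ .
\]
Only countably many limits are involved in \eqref{herm} and these expansions, so we may pass to an ordinary subsequence along which they all hold.

Under \eqref{effects}, the covariance of $Z_i^N(b_j)$ and $Z_{i'}^N(b_l)$ tends to $\delta_{ii'}R_{jl}^{\,w(i)}$. By R.2, the array $\{Z_i^N(b_j)\}$ converges in finite-dimensional distributions to $\{b_{ji}\}$.

For $0<\rho<1$, let $T_\rho$ multiply $H_\nu$ by $\rho^{w(\nu)}$. The terms of $T_\rho\Phi_x^N$ with $d>D$ have total norm at most $\rho^D$, uniformly in $N$. By \eqref{herm}, for every $\delta>0$ there is therefore a polynomial $Q$ with
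\[
\|T_\rho f_x-Q\|_2<\delta,\qquad\limsup_N\|T_\rho\Phi_x^N-Q(Z^N)\|_2<\delta\ .
\]
Hence $\{T_\rho\Phi^N_{x_j}(b_j)\}_j$ converges in law to $\{T_\rho f_{x_j}(b_j)\}_j$. By Mehler's formula $T_\rho\Phi^N_x$ takes values in $[0,1]$. So does $T_\rho f_x$, and letting $\rho\to1$ shows that $f\in\mathcal L$. Mehler's formula also gives
\[
F^h\{\mathbf x,\rho^2R+(1-\rho^2)I\}=F^{T_\rho h}(\mathbf x,R),\qquad h\in\mathcal L\ .
\]
Apply this to $h=\Phi^N$ and to $h=f$, and pass to the limit. Then $F'$ and $F^f$ agree at every matrix $\rho^2R+(1-\rho^2)I$. Every element of $\mathcal R_n$ has this form. \qed

\subsection*{A.2\quad Three lemmas}

For a real power series $P(y)=\sum_\nu c_\nu y^\nu$ in countably many variables, let $\|P\|^2=\sum_\nu\nu!\,c_\nu^2$. This is the Fock norm of Bargmann (1961). We use three standard facts.

First, $\|PQ\|\leq C\|P\|\|Q\|$ for series of bounded degree, with $C$ depending only on the degrees. For a polynomial in finitely many variables, $\|P\|^2=\E|P(\zeta)|^2$, where the $\zeta_i$ are independent complex normal variables with $\E|\zeta_i|^2=1$.

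Second, by the Cauchy--Schwarz inequality, a homogeneous $P$ of degree $k$ satisfies
\begin{equation}\label{point}
|P(y)|\leq\|P\|\,|y|^k/\sqrt{k!}\qquad\text{for complex } y\in\ell^2\ .
\end{equation}

Third, the transform $\hat h(y)=\int h(b+y)\,d\gamma(b)$ sends $H_\nu$ to $y^\nu$, and so is an isometry from $L^2(\gamma)$. If $U$ and $U'$ are jointly Gaussian standard sequences with cross-covariance $WW^*$, then
\begin{equation}\label{cross}
\E\{h_1(U)h_2(U')\}=\langle\hat h_1\circ W,\hat h_2\circ W\rangle\ .
\end{equation}
Indeed $\|W\|\leq1$, so both sides are continuous in $h_1$ and $h_2$. For $h_k(b)=\exp(\langle a_k,b\rangle-|a_k|^2/2)$ both equal $\exp\langle W^*a_1,W^*a_2\rangle$, and these functions span a dense subspace.

From here to the end of Section A.3 we write $f$ for $f_x$, and put $p=\int f\,d\gamma$. Give $y^\nu$ the weight $w(\nu)$, and let $[\,\cdot\,]_d$ denote the part of weight $d$. Weight is to be distinguished from ordinary degree, which is at most the weight. When $p>0$, expand formally
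\[
\log(\hat f/p)=\sum_{d\geq1}K_d,\qquad K_d\text{ of weight } d\ .
\]
The series $p^dK_d$ is a fixed polynomial in $p,[\hat f]_1,\ldots,[\hat f]_d$. It is therefore continuous in $f$, is defined and equal to zero when $p=0$, and has norm bounded by a constant depending only on $d$.

\begin{lemma}\label{gauss}
Let $0\leq f\leq1$ and $p>0$. If every $K_d$ has degree at most two, then $f=\exp(-q)$ for a quadratic frailty $q$.
\end{lemma}

\begin{proof}
Let $d\gamma'=(f/p)\,d\gamma$. For finitely supported $y$,
\[
\int e^{\langle y,b\rangle}d\gamma'(b)=e^{|y|^2/2}\hat f(y)/p\ .
\]
In any finite set of variables, the logarithm of this function is a quadratic polynomial near zero. So the coordinates are jointly Gaussian under $\gamma'$. Since $\gamma'\leq\gamma/p$, the same is true of all the variables $\langle e,b\rangle$.

The first two Hermite coefficients of $f/p$ are square summable. Hence the mean of $\gamma'$ lies in $\ell^2$, and its covariance differs from the identity by a Hilbert--Schmidt operator. Take an orthonormal eigenbasis $(e_k)$ of that operator. The variables $\xi_k=\langle e_k,b\rangle$ are independent under both measures and generate the whole $\sigma$-field up to null sets.

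The ratio of the two normal densities of $\xi_k$ is bounded by $1/p$. It therefore equals $c_k\exp\{-\lambda_k(\xi_k-\mu_k)^2/2\}$, with $\lambda_k\geq0$ and
\[
2\log c_k=\log(1+\lambda_k)+\lambda_k\mu_k^2/(1+\lambda_k)\geq0\ .
\]
The product of the first $n$ ratios is $\E(f/p\mid\xi_1,\ldots,\xi_n)\leq1/p$, so $\prod_kc_k\leq1/p$. This gives the summability in \eqref{quad}. Martingale convergence gives $f=\exp(-q)$, with $e^{-\alpha}=p\prod_kc_k$.
\end{proof}

For a series $S$ of degree at most $s$, let $\sigma(S)$ be the supremum of the modulus of its degree-$s$ part over the complex unit ball. The next lemma uses Borell's isoperimetric argument for Gaussian chaos; see Ledoux and Talagrand (1991, Section 3.2). We need an error term that does not involve the number of variables.

\begin{lemma}\label{mom}
If $S$ has degree at most $s$ and finite norm, then for every $m\geq1$,
\[
\sigma(S)\leq\left\{\|S^m\|^2/(sm)!\right\}^{1/(2m)}\leq\sigma(S)+C_s\|S\|m^{-1/2}\ .
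\]
\end{lemma}

\begin{proof}
The lower bound is \eqref{point} applied to the degree-$sm$ part of $S^m$. By continuity, it suffices to prove the upper bound for finitely many variables.

Write $S=\sum_\tau c_\tau y^\tau$ and $J(y)=\sum_\nu|\partial^\nu S(y)|^2/\nu!$. Then
\[
\E J(\zeta)=\sum_\tau2^{|\tau|}\tau!\,c_\tau^2\leq2^s\|S\|^2\ .
\]
The closed set $A=\{J\leq2^{s+1}\|S\|^2\}$ thus has probability at least $1/2$. Put $T=\mathrm{dist}(\zeta,A)$. The real coordinates of $\zeta$ have variance $1/2$, so R.4 gives $\pr(T>t)\leq e^{-t^2}$ and $\E T^{2k}\leq k!$. Taylor expansion about a nearest point of $A$, with the Cauchy--Schwarz inequality for the terms of order below $s$, gives
\[
|S(\zeta)|\leq\sigma(S)T^s+C_s\|S\|(1+T^{s-1})\ .
\]
Let $a=\{(sm)!\}^{1/(2m)}\geq(sm/e)^{s/2}$. Taking $L^{2m}$ norms, we obtain
\[
\|S^m\|^{1/m}\leq\sigma(S)a+C_s\|S\|(1+a^{1-1/s})\ .
\]
Dividing by $a$ completes the proof.
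\end{proof}

Let $\Omega$ be a finite set. For each $i\in\mathcal I$ and each multi-index $\tau$ on $\Omega$ with $|\tau|=w(i)$, introduce a variable $g_{i,\tau}$ of weight $w(i)$. For $z\in\mathbb R^\Omega$, define $g(z)=\{g_i(z)\}_{i\in\mathcal I}$ by
\[
g_i(z)=\sum_{|\tau|=w(i)}\{w(i)!/\tau!\}^{1/2}z^\tau g_{i,\tau}\ .
\]
As linear forms in $g$, the expressions $g_i(z)$ and $g_{i'}(z')$ have inner product $\delta_{ii'}\langle z,z'\rangle^{w(i)}$. If $P$ has weight $d$, then $P\{g(z)\}$ is homogeneous of degree $d$ in $z$. As a series in $g$, it has norm $|z|^d\|P\|$.

\begin{lemma}\label{coef}
Let $z_1,\ldots,z_n\in\{0,1\}^\Omega$, with repetitions and zero vectors allowed, and let $D\geq1$. With an oracle for $F_x$, the number
\[
c_D=\E\Big\|\Big[\prod_{j=1}^n\hat f\{g(z_j)\}\Big]_D\Big\|^2
\]
can be computed to within $2^{-L}$ in time polynomial in $n$, $|\Omega|$, $D$ and $L$. The expectation is over $f$.
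\end{lemma}

\begin{proof}
Let $A$ be the Gram matrix of the $z_j$, and let $a=1+\mathrm{tr}A$. For $0\leq t\leq1/a$,
\[
R_t=\begin{pmatrix}I&tA\\tA&I\end{pmatrix}\in\mathcal R_{2n}\ .
\]
The effects of the first $n$ observations form a standard Gaussian sequence, as do those of the last $n$. Their cross-covariance is $WW^*$, where $Wg=\{g(t^{1/2}z_j)\}_{j\leq n}$. Apply \eqref{cross} to $h_1=h_2=\prod_jf(b_j)$. Parts of different weights are orthogonal, so
\[
F_x(R_t)=\sum_{k\geq0}c_kt^k\ .
\]
The series $\psi(t)=F_x(R_{t/a})$ has non-negative coefficients with sum at most one. Take its $D$th forward difference at zero with step $h\leq1/(2D)$, and divide by $D!\,h^D$. The result differs from $c_Da^{-D}$ by at most $(2D)^{D+1}h$. Oracle errors are multiplied by at most $(2/h)^D$. So a step size and an oracle precision with polynomially many bits suffice.
\end{proof}

\subsection*{A.3\quad Proof of Theorem \ref{main}}

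For part (b), collect the relevant coordinates of $b_1,\ldots,b_n$ into a vector $v$, with rational positive definite covariance matrix $\Sigma$. Write $\sum_jq(b_j)=c+h^Tv+v^TAv/2$. Then
\[
F_x(R)=\det(I+\Sigma A)^{-1/2}\exp\{-c+h^T(\Sigma^{-1}+A)^{-1}h/2\}\ .
\]
The determinant is a rational number not less than one, and the exponent is a non-positive rational number. Both can be computed exactly in polynomial time, so $F_x$ is tractable.

For part (a), suppose that with positive probability $f$ is not of the form $\exp(-q)$. The function $f=0$ has that form, with $\alpha=\infty$. By Lemma \ref{gauss}, there is then a $d$ such that $p^dK_d$ has degree at least three with positive probability. Let $s\geq3$ be the largest degree that it has with positive probability. Write its degree-$s$ part as $\kappa(y,\ldots,y)$, where $\kappa$ is a random symmetric $s$-linear form.

Choose weights $k_1,\ldots,k_s$, with sum $d$, for which
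\[
\kappa^*=\sup\{|\kappa(y_1,\ldots,y_s)|:\ y_l\text{ a complex unit vector supported on coordinates of weight } k_l\}
\]
is positive with positive probability. Below, $C$ and the constants in $O(\cdot)$ are non-random and depend only on the model and these choices.

For a non-empty set $B\subset\{1,\ldots,V\}^s$, define the tensor norm
\[
\lambda(B)=\max\Big\{\sum_{\mathbf v\in B}\prod_{l=1}^st_{l,v_l}:\ t_1,\ldots,t_s\text{ unit vectors in }\mathbb R^V\Big\}\ .
\]
We shall compute $\lambda(B)$ accurately enough to find clique numbers.

\medskip
\noindent\emph{Step 1: a series that encodes $B$.}
Let $M$ be a positive integer. Let $\Omega$ be the disjoint union of sets $I(l,v,a)$ of size $k_l$, for $l\leq s$, $v\leq V$ and $a\leq M$. We call these sets \emph{bundles}, and number the elements within each. For $\mathbf v\in B$ and $\mathbf a\in\{1,\ldots,M\}^s$, the set $I(\mathbf v,\mathbf a)=\bigcup_lI(l,v_l,a_l)$ has $d$ elements. For a function $\psi$ on $\mathbb R^\Omega$, put
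\begin{equation}\label{delta}
\Delta\psi=\sum_{\mathbf v\in B}\sum_{\mathbf a}\sum_{J\subset I(\mathbf v,\mathbf a)}(-1)^{d-|J|}\psi(1_J)\ ,
\end{equation}
where $1_J$ is the indicator vector of $J$. If $\psi$ is a form of degree less than $d$, then $\Delta\psi=0$. If it has degree $d$, the inner sum is the coefficient of the product of the coordinates in $I(\mathbf v,\mathbf a)$. Define
\[
S_B=p^d\,\Delta K_d\{g(\cdot)\}\ .
\]
Almost surely this series in $g$ has degree at most $s$, and $\|S_B\|\leq C|B|M^s$. We claim that
\begin{equation}\label{sigma}
\sigma(S_B)=M^{s/2}\theta\,\lambda(B)+O\{|B|M^{(s-1)/2}\},\qquad\theta=s!\,s^{-s/2}\Big(\prod_lk_l!\Big)^{1/2}\kappa^*\ .
\end{equation}

For non-empty $J\subset\Omega$, let $g_J$ be the vector with entries $g_{i,1_J}$ at the coordinates $i$ of weight $|J|$, and zero elsewhere. Then $\sum_J|g_J|^2\leq|g|^2$. The degree-$s$ part of $S_B$ is
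\begin{equation}\label{top}
\sum_{\mathbf v\in B}\sum_{\mathbf a}\sum_{(J_1,\ldots,J_s)}\Big(\prod_r|J_r|!\Big)^{1/2}\kappa(g_{J_1},\ldots,g_{J_s})\ ,
\end{equation}
where the inner sum is over ordered partitions of $I(\mathbf v,\mathbf a)$ into $s$ non-empty blocks.

The $s!$ partitions into bundles contribute
\[
s!\Big(\prod_lk_l!\Big)^{1/2}M^{s/2}\sum_{\mathbf v\in B}\kappa(y_{1,v_1},\ldots,y_{s,v_s}),\qquad y_{l,v}=M^{-1/2}\sum_ag_{I(l,v,a)}\ .
\]
As $g$ ranges over the unit ball, $(y_{l,v})$ ranges over all families with $\sum_{l,v}|y_{l,v}|^2\leq1$ in which $y_{l,v}$ is supported on weight $k_l$. The triangle and arithmetic--geometric mean inequalities bound the modulus of the sum over $B$ by $s^{-s/2}\kappa^*\lambda(B)$. This bound is approached by $y_{l,v}=s^{-1/2}t_{l,v}y_l$, with $t$ optimal for $\lambda(B)$ and $(y_l)$ nearly optimal for $\kappa^*$. So the supremum of this contribution is $M^{s/2}\theta\lambda(B)$.

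Every other partition splits a bundle. Fix $\mathbf v$ and one of the boundedly many patterns of such a partition, and let $|g|\leq1$. Since $\kappa$ has norm at most $C$, it is enough to show that
\begin{equation}\label{split}
\sum_{\mathbf a}\prod_{r=1}^s|g_{J_r}|\leq M^{(s-1)/2}\ .
\end{equation}
The factor $|g_{J_r}|$ depends only on those $a_l$ for which $J_r$ meets the $l$th bundle. Different values of these variables give different sets $J_r$, so the factor has $\ell^2$ norm at most one. Each $a_l$ occurs in at least one factor, and some $a_l$ occurs in at least two. For each of the at most $s-1$ variables that occur only once, insert the constant function one of that variable, which has $\ell^2$ norm $M^{1/2}$. Every variable now occurs in at least two factors. Sum out the variables in turn, using the inequality $\sum_a\prod_r\phi_r(a)\leq\prod_r\|\phi_r\|_2$, which holds for two or more non-negative factors. This proves \eqref{split}, and hence \eqref{sigma}.

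\medskip
\noindent\emph{Step 2: moments of $S_B$ are available from the oracle.}
We use polynomial interpolation, in the manner of Valiant (1979). Let $m\geq1$ and $D=dm$. Take an integer $N\geq2^{d+1}D|B|M^s$, and define
\[
\varpi(p)=\{1-(1-p^2)^N\}^N\in[0,1],\qquad U(B)=\E\{\varpi(p)\|S_B^m\|^2\}\ .
\]
We show that $U(B)$ can be computed to within $2^{-L}$ in time polynomial in $V$, $N$ and $L$.

Let $\mathcal Z_+$ and $\mathcal Z_-$ list the vectors $1_J$ that have positive and negative signs in \eqref{delta}. For integers $0\leq r_\pm\leq2D$ and $n\geq N$, take $r_+$ copies of $\mathcal Z_+$ and $r_-$ copies of $\mathcal Z_-$, and add zero vectors until the list has length $n$. For this list, Lemma \ref{coef} computes
\[
\E\left\{p^{2n}\left\|[\exp(r_+\Sigma_++r_-\Sigma_-)]_D\right\|^2\right\},\qquad\Sigma_\pm=\sum_{z\in\mathcal Z_\pm}\sum_{k\geq1}K_k\{g(z)\}\ ,
\]
where the integrand is read as zero when $p=0$.

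For each $f$ with $p>0$, the squared norm is a polynomial in $(r_+,r_-)$ of degree at most $2D$. Put $r_+=r$ and $r_-=-r$. The series $\Sigma_+-\Sigma_-$ has no terms of weight below $d$, and its weight-$d$ part is $p^{-d}S_B$. Hence $[\exp\{r(\Sigma_+-\Sigma_-)\}]_D$ has degree at most $m$ in $r$, and the coefficient of $r^m$ is $p^{-D}S_B^m/m!$. The coefficient of $r^{2m}$ in the squared norm is therefore $p^{-2D}\|S_B^m\|^2/(m!)^2$.

By Lagrange interpolation, this coefficient is a linear combination of the values on the grid $\{0,\ldots,2D\}^2$. The multipliers are rational, computable in polynomial time, and independent of $f$. Taking expectations, we can compute $\E(p^{2n-2D}\|S_B^m\|^2)$ for any polynomially bounded $n\geq N$. Finally,
\[
\varpi(p)=\sum_{k=N}^{N^2}\varpi_kp^{2k}
\]
with integers $|\varpi_k|\leq2^{N^2}$. Combining the values at $n=k+D$ gives $U(B)$. All the multipliers have polynomially many bits, so polynomially many extra bits of precision suffice.

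\medskip
\noindent\emph{Step 3: the unknown mixture cancels.}
Take $m=M^{s+1}$. Lemma \ref{mom}, equation \eqref{sigma} and the bound on $\|S_B\|$ give, almost surely,
\[
M^{-s/2}\left\{\|S_B^m\|^2/(sm)!\right\}^{1/(2m)}=\theta\,\lambda(B)+O(|B|M^{-1/2})\ .
\]
Apply Minkowski's inequality in $L^{2m}$ for the measure $\varpi(p)\,d\pr$, which has mass at most one. This gives
\begin{equation}\label{ratio}
M^{-s/2}\{U(B)/(sm)!\}^{1/(2m)}=\Theta\,\lambda(B)+O(|B|M^{-1/2}),\qquad\Theta=[\E\{\varpi(p)\theta^{2m}\}]^{1/(2m)}\ .
\end{equation}
For some $\delta\in(0,1)$, the event $\{p\geq\delta,\ \theta\geq\delta\}$ has positive probability. On this event $\varpi(p)\geq\{1-(1-\delta^2)^N\}^N$, which is positive and tends to one as $N\to\infty$. So $\Theta$ is bounded below by a positive constant, uniformly in $m$ and $N$.

Let $B_0$ consist of a single tuple, so that $\lambda(B_0)=1$. Use the same $M$, $m$ and $N$ for $B$ and $B_0$, with $N=2^{d+1}D|B|M^s$. Then $\Theta$ is the same for both. For $M$ larger than a constant, \eqref{ratio} yields
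\begin{equation}\label{final}
\{U(B)/U(B_0)\}^{1/(2m)}=\lambda(B)+O(|B|M^{-1/2})\ .
\end{equation}
If $M\geq C|B|^2$, then \eqref{ratio} also bounds $U(B)$ and $U(B_0)$ below by $C^{-2m}$. By Step 2, the left side of \eqref{final} can be computed to any inverse polynomial accuracy in time polynomial in $V$ and $M$.

\medskip
\noindent\emph{Step 4: clique numbers.}
The connection between tensor norms and cliques is due to Nesterov (2003); see also Hillar and Lim (2013). Take a graph with $v_0$ vertices, at least one edge, and clique number $\omega$. Number its edges and put $V=v_0^2$. For each ordered pair $(u,v)$ of adjacent vertices, put into $B$ the tuple $(\{u,v\},u,v,1,\ldots,1)$, where the first entry is the number of the edge. Then $|B|\leq v_0^2$.

In the definition of $\lambda(B)$ we may take all the vectors non-negative, and $t_4,\ldots,t_s$ equal to the first basis vector. For fixed $t_1$, the form in $(t_2,t_3)$ is symmetric with non-negative entries, so it has a maximum with $t_2=t_3=t$. Maximizing over $t_1$ and applying R.5 gives
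\[
\lambda(B)^2=\max_{|t|=1}\ 4\sum_{\text{edges }\{u,v\}}t_u^2t_v^2=2(1-1/\omega)\ .
\]
The values of $\lambda(B)$ for different $\omega\leq v_0$ differ by at least $1/(2v_0^2)$. With $M=Cv_0^8$ for a large constant $C$, equation \eqref{final} determines $\omega$ in polynomial time. Hence $F_x$ is NP-hard. \qed

\subsection*{A.4\quad Proofs of the remaining theorems}

\begin{proof}[Proof of Theorem \ref{lik}]
The responses $1-Y_j$ form a reproducible model represented by $1-f$. Suppose that neither function is NP-hard. By Theorem \ref{main}, almost surely both $f_x$ and $1-f_x$ have the form $\exp(-q)$.

Suppose that such an $f_x$ is not constant. Then for some standard normal $\xi=\langle e,b\rangle$,
\[
\E(f_x\mid\xi)=c\exp\{-\lambda(\xi-\mu)^2/2\},\qquad c,\lambda>0\ .
\]
The probability measure proportional to $(1-f_x)\,d\gamma$ is Gaussian, by \eqref{quad}. Under it, $\xi$ has density proportional to $e^{-t^2/2}[1-c\exp\{-\lambda(t-\mu)^2/2\}]$. This is not a normal density, because the logarithm of the bracket is non-zero and tends to zero at infinity, so it is not a polynomial. Hence $f_x$ is almost surely constant. The distribution of the responses then does not depend on $R$, contrary to assumption.
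\end{proof}

\begin{proof}[Proof of Theorem \ref{range}]
At $r=0$ the effects $b_1$ and $b_2$ are independent. The independence assumption thus gives $\E(\int f_x\,d\gamma)^2=p^2$, so $\int f_x\,d\gamma=p$ almost surely. The same holds for $x'$ and $p'$. By Theorem \ref{main}, it suffices to bound $\int e^{-q-q'}d\gamma$ for quadratic frailties with $\int e^{-q}d\gamma=p$ and $\int e^{-q'}d\gamma=p'$.

For $t\geq0$, Gaussian integration gives
\begin{equation}\label{D}
D_q(t):=\Big(\int e^{-tq}d\gamma\Big)^{-2}=e^{2\alpha t}\prod_k(1+\lambda_kt)\exp\Big(\frac{\mu_k^2\lambda_kt}{1+\lambda_kt}\Big)\ .
\end{equation}
With $y=1+\lambda_kt$, the $k$th factor is $y\exp\{\mu_k^2(1-1/y)\}$, which is positive, increasing and convex. Products and limits of positive, non-decreasing convex functions are convex. Since $D_q(0)=1$, we get $D_q(t)\geq1+ta$ for $t\geq1$, where $a=p^{-2}-1$. Similarly $D_{q'}(t)\geq1+ta'$, where $a'=p'^{-2}-1$. Put $h=a/(a+a')$. H\"older's inequality gives
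\[
\Big(\int e^{-q-q'}d\gamma\Big)^{-2}\geq D_q(1/h)^h\,D_{q'}\{1/(1-h)\}^{1-h}\geq1+a+a'\ .
\]
This is \eqref{clayton} conditionally on $f$, and taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
Take $\mathcal X=\mathbb Q$ and a representation \eqref{mixed}. Let all off-diagonal entries of $R$ equal $r$, and let $r\to1$. By C.3,
\[
\E\prod_jG(\eta_j+u_j)\to\E\prod_jG(\eta_j+u_1)\ .
\]
The Hermite expansion shows that $f_\eta(b_j)-f_\eta(b_1)\to0$ in $L^2$, so the same quantity tends to $\E\prod_jf_{\eta_j}(b_1)$. The bounded families $\{f_\eta(b_1)\}_\eta$ and $\{G(\eta+u_1)\}_\eta$ thus have the same moments, and hence the same law.

Put $\ell=-\log G$ and $q_\eta=-\log f_\eta$. For almost every $f$, and all rational $\eta$, the function $q_\eta$ is a quadratic frailty by Theorem \ref{main}, and
\begin{equation}\label{ids}
q_\eta=\ell\{\eta+\ell^{-1}(q_0)\}\quad\gamma\text{-almost everywhere},\qquad\int e^{-q_\eta}d\gamma=\frac{e^\eta}{1+e^\eta}\ .
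\end{equation}
The second identity follows from independence at $r=0$, as in the previous proof. Fix such an $f$.

If $q_0$ were constant, \eqref{ids} would make $G$ a shifted logistic distribution function. The logistic characteristic function has no zeros, so C.4 would then make $u_1$ constant. Hence the expansion \eqref{quad} of $q_0$ has a first term, with direction $e_1$.

Restrict the first identity in \eqref{ids} to a line $b+te_1$. By the Cameron--Martin and Fubini theorems, we can choose $b$ so that it holds for almost every $t$ and all rational $\eta$. On this line each $q_\eta$ is a polynomial in $t$ of degree at most two, and $q_0=y_0+\lambda_1(t-t_0)^2/2$ with $y_0\geq0$. Being a function of $q_0$, each $q_\eta$ is symmetric about $t_0$, and so is an affine function of $q_0$. Therefore, for some $v^*$,
\[
\ell(\eta+v)=A_\eta+B_\eta\ell(v),\qquad B_\eta>0,\qquad v<v^*,\ \eta\in\mathbb Q\ .
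\]
For non-positive $\eta$ and $\eta'$ this implies $B_{\eta+\eta'}=B_\eta B_{\eta'}$. So $B_\eta=e^{-\vartheta\eta}$ for $\eta\leq0$ and some real $\vartheta$. The measure $e^{\vartheta v}d\ell(v)$ on $(-\infty,v^*)$ is invariant under negative rational shifts, and so is a multiple of Lebesgue measure. Positive values of $\eta$ extend this to the whole line. Since $\ell$ decreases strictly to zero, $\ell(v)=ce^{-\vartheta v}$ with $c,\vartheta>0$.

Now \eqref{ids} gives $q_\eta=e^{-\vartheta\eta}q_0$ and $\int e^{-tq_0}d\gamma=1/(1+t^{1/\vartheta})$. A non-constant quadratic frailty has a finite positive mean, so $\vartheta=1$. Thus $D_{q_0}(t)=(1+t)^2$. Taking logarithmic derivatives in \eqref{D},
\[
2\alpha+\sum_k\frac{\lambda_k}{1+\lambda_kt}+\sum_k\frac{\lambda_k\mu_k^2}{(1+\lambda_kt)^2}=\frac2{1+t}\ .
\]
Both sides are meromorphic in $t$. Comparing poles and residues shows that there are exactly two terms, with $\lambda_1=\lambda_2=1$ and $\mu_1=\mu_2=0$, and then that $\alpha=0$.

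Put $\xi_j=(\langle e_1,b_j\rangle,\langle e_2,b_j\rangle)$, so that $q_0(b_j)=|\xi_j|^2/2$. Let $\Gamma_k$ be the Gram matrix of the projections of $e_1$ and $e_2$ on the coordinates of weight $k$. The stated covariance follows from \eqref{effects}. Finally, \eqref{mixed} says that $(ce^{-u_j})_j$ and $(|\xi_j|^2/2)_j$ have the same Laplace transform on a dense set of positive arguments. They therefore have the same law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cop}]
Take $\mathcal X=\mathbb Q\cap(0,1)$ and $Y_j=1(U_j\leq x_j)$, so that $F(\mathbf x,R)=C_R(\mathbf x)$.

For (a), Theorem \ref{range} gives the inequality at rational arguments, and continuity gives it everywhere. Kendall's tau and the upper tail dependence coefficient are monotone in the pointwise order of bivariate copulas. For the Clayton copula with parameter two they equal $1/2$ and $0$ (Nelsen, 2006, Chapter 5).

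For sharpness, let $W\sim N(0,R)$, and let $E_j$ be independent standard exponential variables, independent of $W$. The variables $U_j=(1+2E_j/W_j^2)^{-1/2}$ have copula \eqref{best}. This family satisfies the hypotheses of (a). As $r\to1$ its bivariate members converge uniformly to the Clayton copula, so their Kendall's tau tends to $1/2$.

For (b), the proof of Theorem \ref{lik} shows that every $f_x$ is almost surely constant. By \eqref{mixed}, $C_R$ does not depend on $R$ at rational arguments, and hence nowhere depends on it. Under radial symmetry, $\pr(U_1>u,\ldots,U_n>u)=C_R(1-u,\ldots,1-u)$, so the additional hypothesis holds.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{2pt}

Aaronson, S. and Arkhipov, A. (2013). The computational complexity of linear optics. \emph{Theory of Computing}, 9, 143--252.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.}, 14, 187--214.

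Bonetti, M., Ratti, E. and Hofvind, S. (2026). A general class of shared gamma frailty models for risk prediction, with application to breast cancer screening adherence. arXiv:2610.28548.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30, 207--216.

Chaganty, N. R. and Joe, H. (2004). Efficiency of generalized estimating equations for binary responses. \emph{J. R. Statist. Soc. B}, 66, 851--860.

Chakhmakhchyan, L. and Cerf, N. J. (2017). Boson sampling with Gaussian measurements. arXiv:1705.05299.

Clayton, D. G. (1978). A model for association in bivariate life tables and its application in epidemiological studies of familial tendency in chronic disease incidence. \emph{Biometrika}, 65, 141--151.

Conaway, M. R. (1990). A random effects model for binary data. \emph{Biometrics}, 46, 317--328.

Coull, B. A., Houseman, E. A. and Betensky, R. A. (2006). A computationally tractable multivariate random effects model for clustered binary data. \emph{Biometrika}, 93, 587--599.

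De, A. and Servedio, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{Proc. 46th ACM Symposium on Theory of Computing}, 832--841.

Genz, A. (1992). Numerical computation of multivariate normal probabilities. \emph{J. Comput. Graph. Statist.}, 1, 141--149.

Heagerty, P. J. (1999). Marginally specified logistic-normal models for longitudinal binary data. \emph{Biometrics}, 55, 688--698.

Henderson, R. and Shimakura, S. (2003). A serially correlated gamma frailty model for longitudinal count data. \emph{Biometrika}, 90, 355--366.

Herry, R., Malicet, D. and Poly, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.

Hillar, C. J. and Lim, L.-H. (2013). Most tensor problems are NP-hard. \emph{J. ACM}, 60, Article 45.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

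Joe, H. (1996). Families of $m$-variate distributions with given margins and $m(m-1)/2$ bivariate dependence parameters. \emph{IMS Lecture Notes--Monograph Series}, 28, 120--141.

Joe, H. (1997). \emph{Multivariate Models and Dependence Concepts}. Chapman \& Hall.

Joe, H. and Hu, T. (1996). Multivariate distributions from mixtures of max-infinitely divisible distributions. \emph{J. Multivariate Anal.}, 57, 240--265.

Kallenberg, O. (1995). Random arrays and functionals with multivariate rotational symmetries. \emph{Probab. Theory Related Fields}, 103, 91--141.

Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

Krishnamoorthy, A. S. and Parthasarathy, M. (1951). A multivariate gamma-type distribution. \emph{Ann. Math. Statist.}, 22, 549--557.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika}, 73, 13--22.

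Lund, A. P., Rahimi-Keshari, S. and Ralph, T. C. (2017). Exact boson sampling using Gaussian continuous variable measurements. arXiv:1705.06041.

Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17, 533--540.

Nelsen, R. B. (2006). \emph{An Introduction to Copulas}, 2nd edition. Springer.

Nesterov, Y. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.

Nikoloulopoulos, A. K. (2013). On the estimation of normal copula discrete regression models using the continuous extension and simulated likelihood. arXiv:1304.0905.

Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

Peccati, G. and Tudor, C. A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. \emph{S\'eminaire de Probabilit\'es XXXVIII}, 247--262.

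Rudin, W. (1959). Positive definite sequences and absolutely monotonic functions. \emph{Duke Math. J.}, 26, 617--622.

Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures. \emph{Zap. Nauchn. Sem. LOMI}, 41, 14--24.

Valiant, L. G. (1979). The complexity of enumeration and reliability problems. \emph{SIAM J. Comput.}, 8, 410--421.

Wang, Z. and Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. \emph{Biometrika}, 90, 765--775.

Zhang, R. and Chan, K. C. G. (2014). Marginalizable conditional model for clustered ordinal data. arXiv:1403.7812.

\endgroup

\begin{table}[h]
\begin{center}
\caption{\sl Suprema of the correlation and the odds ratio of two binary responses with common mean $p$. The last two columns hold under the assumptions of Theorem \ref{range} and are approached by model \eqref{best}.}
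\medskip
\begin{tabular}{c|cc|cc}
\hline
&\multicolumn{2}{c|}{Exponential frailty model \eqref{zc}}&\multicolumn{2}{c}{Bound \eqref{clayton}}\\
$p$&Correlation&Odds ratio&Correlation&Odds ratio\\ \hline
0.1&0.474&20.00&0.677&72.84\\
0.3&0.412&6.67&0.605&19.48\\
0.5&0.333&4.00&0.512&9.59\\
0.7&0.231&2.86&0.379&5.69\\
0.9&0.091&2.22&0.167&3.67\\ \hline
\end{tabular}
\end{center}
\end{table}

\end{document}
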